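\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\gap}{\operatorname{gap}}
\newcommand{\proj}{\operatorname{proj}}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\title{Optimal complexity of preconditioned stochastic gradient methods for weakly convex functions with Lipschitz Hessian}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Preconditioning can remove the Lipschitz constant of the gradient from convergence guarantees. Pasechnyuk, Gasnikov and Tak\'a\v{c} showed this for non-convex functions with $M$-Lipschitz Hessian, given gradients with error $\sigma_g$ and positive-definite, possibly biased, Hessian estimates with error $\sigma_H$. We determine the optimal complexity for this oracle. With unbiased gradients and initial gap $\Delta$, outside a short-horizon regime, finding an $\eps$-stationary point takes
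\[
\Theta\Big(\Delta M^{2/7}\sigma_H^{3/7}\eps^{-12/7}+\Delta M^{1/4}\sigma_H^{1/2}\eps^{-7/4}+\Delta\sigma_g^2\min\{\sigma_H,\sqrt{M\eps}\}\,\eps^{-4}\Big)
\]
calls. This follows from a characterisation, up to absolute constants and over all randomised algorithms, for every level $\rho\ge\sigma_H$ of weak convexity. It includes an intermediate regime with complexity $\Delta(M\rho\sigma_g^2)^{1/3}\eps^{-7/3}$.
\end{abstract}

\section{Introduction}

A preconditioned method for the problem
\begin{equation}
\min_{x\in\R^d}f(x)
\end{equation}
combines a gradient estimate $g_t$ and a Hessian estimate $P_t$ in a step of the form
\begin{equation}
x_{t+1}\gets x_t-(P_t+\lambda_tI)^{-1}g_t.
\end{equation}
With exact derivatives and an $M$-Lipschitz Hessian, the cubic Newton method reaches $\|\nabla f\|\le\eps$ in $O(\Delta\sqrt M\eps^{-3/2})$ steps \cite{np}, which is optimal for general non-convex functions \cite{lb}. Pasechnyuk, Gasnikov and Tak\'a\v{c} \cite{pgt} allowed noisy gradients and biased positive-definite Hessian estimates, and took $P_t$ to be a moving average of the latter. Their Theorem~1 bounds the squared preconditioned gradient norm after $T$ steps by $O(1/T)$ plus a non-vanishing multiple of $\sigma_g^2$. The constant depends on the largest stochastic gradient observed.

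Sharper results are known in neighbouring models. For exact gradients and Hessian errors surely bounded by $\sigma_H$, Adil et al.\ \cite{adil} obtain $\widetilde O(\Delta M^{1/4}\sigma_H^{1/2}\eps^{-7/4}+\Delta\sqrt M\eps^{-3/2})$. For Lipschitz gradients, first-order methods achieve $O(\eps^{-7/4}+\sigma_g^2\eps^{-7/2})$ \cite{pjm}, and neither exponent can be improved \cite{zhou,zhang,a20}. For unbiased Hessians and $\eps\le\sigma_g$, Arjevani et al.\ \cite{a20} obtain $\widetilde O(\Delta\sigma_g\sigma_H\eps^{-3}+\Delta\sqrt M\sigma_g\eps^{-5/2})$. Shyam and Bullins \cite{sb} allow bias in every derivative, with a final accuracy limited by the largest bias.

These bounds make no use of positive definiteness, which is informative because it forces $f$ to be weakly convex. First-order methods exploit weak convexity through proximal steps \cite{cdhs,az}, with guarantees that involve the Lipschitz constant of the gradient. For convex functions, optimal second-order acceleration is known with exact \cite{ms,kg,chjjs}, inexact \cite{aine} and stochastic \cite{agaf} derivatives. This paper determines the complexity of the second-order stochastic problem between the convex and the general non-convex case.

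\section{Theory}

Norms are Euclidean for vectors and operator norms otherwise. The letters $C$ and $c$ denote large and small absolute constants. Let $f\in C^2(\R^d)$ satisfy, for all $x,y$,
\begin{equation}\label{eq:f}
f(x_0)-\inf f\le\Delta,\qquad\|\nabla^2f(x)-\nabla^2f(y)\|\le M\|x-y\|,\qquad\nabla^2f(x)\succeq-\rho I.
\end{equation}
An oracle call at $x$ uses fresh randomness and returns a vector $g(x)$ and a symmetric matrix $H(x)$ with
\begin{equation}\label{eq:o}
\E\|g(x)-\nabla f(x)\|^2\le\sigma_g^2,\qquad\|\E g(x)-\nabla f(x)\|\le b,\qquad\E\|H(x)-\nabla^2f(x)\|^2\le\sigma_H^2.
\end{equation}
The value $b=0$ means unbiased gradients, while $b=\sigma_g$ imposes nothing. We assume $0<\sigma_H\le\rho\le\infty$. If $H$ is positive-definite, as in \cite{pgt}, then $\nabla^2f\succeq\E H-\sigma_HI\succeq-\sigma_HI$, so one may take $\rho=\sigma_H$.

Let $N^*$ be the least $N$ such that, in every dimension, some randomised algorithm making at most $N$ calls returns $\hat x$ with $\|\nabla f(\hat x)\|\le\eps$ with probability at least $2/3$, for all $f,g,H$ satisfying \eqref{eq:f} and \eqref{eq:o}. We use the dimensionless quantities
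\[
K:=\frac{\Delta\sqrt M}{\eps^{3/2}},\qquad\nu:=\frac{\sigma_g^2}{\eps^2},\qquad\delta:=\frac{\sigma_H}{\sqrt{M\eps}},\qquad\kappa:=\frac{\rho}{\sqrt{M\eps}},\qquad\Lambda:=\log_2(2+1/\kappa),
\]
and show that $N^*$ has the order of $\nu+K\Gamma$, where
\begin{equation}\label{eq:gamma}
\Gamma:=\min\{1,\kappa\}^{3/7}+\delta^{1/2}+\nu\min\{1,\delta\}+\min\{\kappa\nu,\ (\kappa\nu)^{1/3},\ \nu^{1/4}\}.
\end{equation}

Our three methods share one preconditioned step. Let $\mathsf S(v,P,\lambda,r)$ be a global minimiser $s$ of $\langle v,s\rangle+\frac12\langle Ps,s\rangle+\frac\lambda2\|s\|^2$ over $\|s\|\le r$. By the trust-region optimality conditions \cite{more}, there is a multiplier $\bar\lambda\ge\lambda$ with
\begin{equation}\label{eq:tr}
v+Ps=-\bar\lambda s,\qquad P+\bar\lambda I\succeq0,\qquad\|s\|=r\ \text{ if }\ \bar\lambda>\lambda.
\end{equation}

Algorithm~\ref{alg:1} is for nearly convex functions. It is applied to strongly convex functions $\phi$ equal to $f$ plus a known quadratic, whose oracles have the same errors as \eqref{eq:o}. It is a Monteiro--Svaiter scheme \cite{ms} with the momentum damping of \cite{chjjs}. Its radius is fixed, so the Hessian error and the Taylor remainder act as extra gradient noise.

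\begin{algorithm}[ht]
\caption{Accelerated epoch}\label{alg:1}
\begin{algorithmic}
\Require $\mu$-strongly convex $\phi$ with oracle $(g,H)$, point $\bar x$, level $D>0$, tolerance $\tau\in(0,1)$
\State $k\gets\lceil C\tau^{-2}(1+\sigma_g^2/(\mu D)+(M^2D/\mu^3)^{1/7})\rceil$, \ $x_0\gets\bar x$, \ $v_0\gets\bar x$
\State $R\gets2\sqrt{D/\mu}$, \ $\lambda\gets\tau Dk^2/R^2$, \ $r\gets R\sqrt{2/(\tau k^3)}$
\For{$t=0,\dots,k-1$}
\State $y_t\gets x_t+(v_t-x_t)/k$, \ $s_t\gets\mathsf S(g(y_t),H(y_t),\lambda,r)$ with multiplier $\bar\lambda_t$
\State $\gamma_t\gets\lambda/\bar\lambda_t$, \ $w_t\gets y_t+s_t$, \ $g_t\gets g(w_t)$
\State $x_{t+1}\gets x_t+\gamma_t(w_t-x_t)$, \ $v_{t+1}\gets\proj_{\|v-\bar x\|\le R}(v_t-\gamma_tkg_t/\lambda)$
\EndFor
\Ensure $x_k$
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg:2} is for noisy gradients and accurate Hessians. As in \cite{a20}, it transports a gradient estimate along the trajectory. As in \cite{sfw}, it samples the Hessian at a random point of each step. The new point in the analysis is that the transport variance is controlled by the curvature along the steps, and that this curvature telescopes.

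\begin{algorithm}[ht]
\caption{Preconditioned descent with gradient transport}\label{alg:2}
\begin{algorithmic}
\State $n\gets\lceil1+\nu\rceil$; \ $r\gets$ the largest number with $32Mr^2\le\eps$, \ $n\sigma_Hr\le\eps$, \ $nMr^3\min\{Mr,\rho\}\le\eps^2$
\For{each of $\lceil2\Delta/(nr\eps)\rceil$ epochs}
\State $x_1\gets$ the last point of the previous epoch (initially $x_0$), \ $v_1\gets$ the mean of $n$ samples $g(x_1)$
\For{$t=1,\dots,n$}
\State $r_t\gets rt/n$, \ $H_t\gets H(x_t)$, \ $s_t\gets\mathsf S(v_t,H_t,\eps/r_t,r_t)$, \ $x_{t+1}\gets x_t+s_t$
\State draw $u_t$ uniformly from $[0,1]$, \ $v_{t+1}\gets v_t+H(x_t+u_ts_t)s_t$
\EndFor
\EndFor
\Ensure $x_{t+1}$ from a uniformly random epoch, with $t$ drawn with probability proportional to $r_t$
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg:3} is for coarse Hessians. It is the online-to-non-convex conversion of \cite{cmo} with curvature hints as in \cite{jmp,cllz}. The hints come from the Linear Averaged Preconditioning (LAP) of \cite{pgt}, which makes a second-moment bound on the Hessian error sufficient.

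\begin{algorithm}[ht]
\caption{Extragradient steps with LAP}\label{alg:3}
\begin{algorithmic}
\State $k\gets\lceil1+\nu+\sqrt\delta\rceil$, \ $r\gets\sqrt{\eps/M}/k$, \ $\lambda\gets k\eps/r$, \ $z_0\gets0$, \ $P_0\gets$ the mean of $k$ samples $H(x_0)$
\For{$t=0,\dots,k\lceil K\rceil-1$}
\State $g_t\gets g(x_t+z_t/2)$, \ $s_t\gets\mathsf S(g_t-(P_t/2+\lambda I)z_t,\,P_t/2,\,\lambda,\,r)$
\State $w_t\gets x_t+s_t/2$, \ $g_t'\gets g(w_t)$, \ $z_{t+1}\gets\proj_{\|z\|\le r}(z_t-g_t'/\lambda)$
\State $x_{t+1}\gets x_t+s_t$, \ $P_{t+1}\gets P_t+(H(x_{t+1})-P_t)/k$
\EndFor
\Ensure the mean of $w_t$ over the window $jk\le t<(j+1)k$, with $j$ uniform in $\{0,\dots,\lceil K\rceil-1\}$
\end{algorithmic}
\end{algorithm}

We begin with the upper bounds. In our units, the cubic Newton method with exact derivatives costs $O(K)$ calls. The first bound below can be much smaller than that, even though both derivatives are inexact.

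\begin{theorem}[Complexity of the three methods]\label{th:up}
Run with accuracy parameter $c\eps$, each of the following methods finds an $\eps$-stationary point with probability at least $2/3$.
\begin{enumerate}
\item[(i)] If $\rho<\infty$ and $b\le c\eps/\Lambda^2$, a proximal scheme built on Algorithm~\ref{alg:1} uses at most $C(K\kappa+\Lambda^5)(1+\nu+\kappa^{-4/7})$ calls.
\item[(ii)] If $\nu\ge1$ and $b\le c\eps$, Algorithm~\ref{alg:2} uses at most $C\nu+CK(1+\nu\delta+\min\{(\kappa\nu)^{1/3},\nu^{1/4}\})$ calls.
\item[(iii)] If $b\le c\eps$, Algorithm~\ref{alg:3} uses at most $C(1+K)(1+\nu+\sqrt\delta)$ calls.
\end{enumerate}
Consequently, if $K\min\{1,\kappa\}\ge\Lambda^5$ and $b\le c\eps/\Lambda^2$, then $N^*\le C(\nu+K\Gamma)$.
\end{theorem}

The next theorem shows that no term can be reduced. It places no restriction on the query points or on how the answers are used.

\begin{theorem}[Lower bound for randomised algorithms]\label{th:low}
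If $K\min\{1,\kappa\}\ge C$, then $N^*\ge c(\nu+K\Gamma)$, even for $b=0$.
\end{theorem}

Since $K\kappa=\Delta\rho/\eps^2$, the conditions on $K$ in both theorems hold once $\Delta$ is large or $\eps$ is small. For the oracle of \cite{pgt}, the result reads as follows.

\begin{theorem}[Optimal complexity, positive-definite Hessian estimates]\label{th:pd}
Let $H$ be required to be positive-definite, and put $\rho=\sigma_H$. If $K\min\{1,\delta\}\ge C\Lambda^5$ and $b\le c\eps/\Lambda^2$, the optimal number of calls is, up to absolute constants,
\[
\frac{\Delta M^{2/7}\sigma_H^{3/7}}{\eps^{12/7}}+\frac{\Delta M^{1/4}\sigma_H^{1/2}}{\eps^{7/4}}+\frac{\Delta\sigma_g^2\min\{\sigma_H,\sqrt{M\eps}\}}{\eps^4}.
\]
\end{theorem}

To compare with \cite[Theorem~1]{pgt}, note that $\langle P^{-1}\nabla f,\nabla f\rangle\le\|\nabla f\|^2/\mu$ for $P\succeq\mu I$, so our guarantees transfer to the norm used there. For arbitrarily biased gradients and $\eps\le\sigma_H^2/M$, the squared gradient norm decreases as $N^{-8/7}$, rather than $N^{-1}$, until it reaches $O(\sigma_g^2)$. For unbiased gradients it tends to zero. The bounds involve neither the size of the gradients nor a positive lower bound on the preconditioner.

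\section{Practical example}

The following example illustrates the bounds and involves no numerical experiment. Let $f=f_0+f_1$, where $f_0$ is convex, arbitrarily ill-conditioned, and has an available Hessian, while $\|\nabla^2f_1\|\le\rho$. Suppose that $\kappa<1$ and that $K$ is large.

The preconditioner $H=\nabla^2f_0+\rho I$ is positive-definite with $\sigma_H=2\rho$. Theorem~\ref{th:pd} gives $O(K\kappa^{3/7}+K\kappa\nu)$ calls. As long as $\nu\le\kappa^{-4/7}$, this beats the guarantee of the noiseless cubic Newton method by a factor of order $\kappa^{-3/7}$.

Now let the noise be larger, say $\nu=\kappa^{-2}$. The same preconditioner gives $O(K\nu^{1/2})$, and so does the bound of \cite{a20} with exact Hessians. If the full indefinite Hessian is available with $\delta\le1/\nu$, Algorithm~\ref{alg:2} needs only $O(K\nu^{1/6})$ calls. In the worst case, forcing the preconditioner to be positive-definite is free when $\kappa\nu\le1$ and polynomially expensive when $\kappa\nu\gg1$.

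\section{Discussion}

The contribution of this paper is the dependence of the complexity on the negative curvature $\rho$. It improves on \cite{pgt,adil,a20} in three ways:
\begin{enumerate}
\item For $\rho<\sqrt{M\eps}$, the cubic Newton term is replaced by $\Delta M^{2/7}\rho^{3/7}\eps^{-12/7}$, with a matching lower bound. The proximal reduction behind the upper bound is standard \cite{cdhs,az}, but here its main loop loses no logarithm. The exponent $12/7$ also appears in \cite{lb2}, for first-order methods and in the opposite regime of large curvature.
\item For $\nu^{-1}\le\kappa\le\nu^{-1/4}$ and accurate Hessians, gradient noise costs $\Delta(M\rho\sigma_g^2)^{1/3}\eps^{-7/3}$, again with a matching lower bound.
\item All regimes are joined in one formula that is tight in $\Delta,M,\rho,\sigma_g,\sigma_H$ and $\eps$ simultaneously.
\end{enumerate}
The term $K\sqrt\delta$ of the lower bound is taken from the preprint \cite{zhang}. The other terms are proved below. They use the random rotations of \cite{lb}, the Bernoulli masking of \cite{a19}, and chains of blocks in the spirit of \cite{zhou}.

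Unlike \cite{pgt}, we treat unconstrained problems in a fixed norm, state guarantees in probability, and do not assume that a minimiser exists. Our methods need the problem parameters. The lower bounds are high-dimensional, concern oracles without function values, and use $\sigma_H>0$, although $\sigma_H$ may be arbitrarily small. We do not characterise the range $\rho<\sigma_H$.

\appendix
\section{Proofs}

Lemmas~\ref{l:self}--\ref{l:epoch} serve the upper bounds and Lemmas~\ref{l:emb}--\ref{l:kink} the lower bounds. For convex functions, an inequality of the type in Lemma~\ref{l:self} is known from finite-sum optimisation; see the survey \cite{survey}.

\begin{lemma}[Taylor remainder under weak convexity]\label{l:self}
Let $\rho<\infty$, $d=\nabla f(x+s)-\nabla f(x)$ and $\Theta=\langle d,s\rangle+\rho\|s\|^2$. For every $u\in[0,1]$,
\[
\|\nabla^2f(x+us)s-d\|^2\le4M\|s\|\Theta.
\]
\end{lemma}
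\begin{proof}
The function $\tilde f=f+\frac\rho2\|\cdot\|^2$ is convex, so $\varphi_h(y):=\tilde f(y+h)-\tilde f(y)-\langle\nabla\tilde f(y),h\rangle\ge0$. Its gradient
\[
\nabla\varphi_h(y)=\nabla f(y+h)-\nabla f(y)-\nabla^2f(y)h=\int_0^1(\nabla^2f(y+th)-\nabla^2f(y))h\,dt
\]
is $2M\|h\|$-Lipschitz in $y$. Non-negativity then gives $\|\nabla\varphi_h\|^2\le4M\|h\|\varphi_h$.

Take $y=x+us$, $h=(1-u)s$ and $h'=-us$. Then $d-\nabla^2f(y)s=\nabla\varphi_h(y)-\nabla\varphi_{h'}(y)$. By Cauchy--Schwarz, its squared norm is at most $4M\|s\|(\varphi_h(y)+\varphi_{h'}(y))$. Convexity gives $\varphi_h(y)\le\langle\nabla\tilde f(x+s)-\nabla\tilde f(y),s\rangle$ and $\varphi_{h'}(y)\le\langle\nabla\tilde f(y)-\nabla\tilde f(x),s\rangle$. These two bounds sum to $\Theta$.
\end{proof}

\begin{lemma}[Error of LAP]\label{l:lap}
In Algorithm~\ref{alg:3}, $\|P_t-\nabla^2f(x_t)\|\le\sigma_H+M(k-1)r+Z_t$, where $\E Z_t^2\le\sigma_H^2/k$.
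\end{lemma}
\begin{proof}
Write the error norm of each Hessian sample as its conditional mean, which is at most $\sigma_H$, plus a centred variable of variance at most $\sigma_H^2$. Let $Z_0$ be the mean of the first $k$ centred variables. Let $Z_{t+1}=(1-1/k)Z_t+\zeta_{t+1}/k$, where $\zeta_{t+1}$ is the centred variable of $H(x_{t+1})$. The first claim follows by induction, since the true Hessian changes by at most $Mr$ per step. The second follows from $(1-1/k)^2/k+1/k^2\le1/k$.
\end{proof}

\begin{lemma}[Progress of an accelerated epoch]\label{l:epoch}
Write $\gap_\phi=\phi-\min\phi$. If $\mu\ge\sigma_H$ and $b\le\tau\sqrt{\mu D}/2$, Algorithm~\ref{alg:1} satisfies
\[
\phi(x_k)\le\phi(\bar x)-\min\{\gap_\phi(\bar x)/2,\,D\}+\eta
\]
for a random variable $\eta\ge0$ with $\E\eta\le12\tau D$.
\end{lemma}
\begin{proof}
Let $u$ be the projection of the minimiser of $\phi$ onto the ball $\|u-\bar x\|\le R$, and put $e_t=\phi(x_t)-\phi(u)$. If the minimiser lies at distance $R'>R$, then $e_0\ge(R/R')\gap_\phi(\bar x)\ge\mu R^2/2=2D$. So in all cases $e_0\ge0$ and $\min\{e_0/2,D\}=\min\{\gap_\phi(\bar x)/2,D\}$.

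Put $p_t=w_t-(1-1/k)x_t-u/k=s_t+(v_t-u)/k$. Convexity and non-expansiveness of the projection give, respectively,
\begin{align*}
e_{t+1}-e_t&\le\gamma_t(\phi(w_t)-\phi(x_t))\le-\gamma_te_t/k+\gamma_t\langle\nabla\phi(w_t),p_t\rangle,\\
\frac{\gamma_t}k\langle g_t,v_t-u\rangle&\le\frac\lambda{2k^2}(\|v_t-u\|^2-\|v_{t+1}-u\|^2)+\frac{\gamma_t^2}{2\lambda}\|g_t\|^2.
\end{align*}
Let $\omega_t=g_t+\bar\lambda_ts_t$ and $n_t=\gamma_t\langle\nabla\phi(w_t)-g_t,p_t\rangle$. Since $\gamma_t\bar\lambda_t=\lambda$,
\[
\gamma_t\langle g_t,s_t\rangle+\frac{\gamma_t^2}{2\lambda}\|g_t\|^2=\frac{\gamma_t^2}{2\lambda}\|\omega_t\|^2-\frac\lambda2\|s_t\|^2.
\]
By \eqref{eq:tr}, either $\gamma_t=1$ or $\lambda\|s_t\|^2/2=D/k$. In both cases $\gamma_te_t/k+\lambda\|s_t\|^2/2\ge\min\{e_t,D\}/k$. Summing from any $i$ to $k-1$ therefore yields
\begin{equation}\label{eq:path}
e_k+\frac1k\sum_{t=i}^{k-1}\min\{e_t,D\}\le e_i+\eta,\qquad\eta:=2\tau D+\sum_{t=0}^{k-1}\frac{\|\omega_t\|^2}{2\lambda}+\max_{0\le j\le k}\sum_{t=j}^{k-1}n_t.
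\end{equation}
We claim that $z:=e_k-\eta\le e_0-\min\{e_0/2,D\}$. This is clear if $z\le0$, so let $z>0$. If $e_t\ge z$ for all $t>i$, then \eqref{eq:path} gives $e_i-\min\{e_i,D\}/k\ge z$, which forces $e_i>0$ and hence $e_i\ge z$. By backward induction, all $e_t\ge z$. The case $i=0$ now gives $z+\min\{z,D\}\le e_0$, and the claim follows.

It remains to bound $\E\eta$. By \eqref{eq:tr}, $\omega_t=g(w_t)-g(y_t)-H(y_t)s_t$, so $\E\|\omega_t\|^2\le\varsigma^2$ with $\varsigma=2\sigma_g+\sigma_Hr+Mr^2$. The choice of $k$ ensures $r\le R/k$ and
\[
\frac{\varsigma R}{\sqrt k}=\frac{2\sigma_gR}{\sqrt k}+\frac{\sqrt2\sigma_HR^2}{\sqrt\tau k^2}+\frac{2MR^3}{\tau k^{7/2}}\le\tau D.
\]
Thus the middle term of $\eta$ has mean at most $\tau D/2$. The vector $\gamma_tp_t$ has norm at most $3R/k$ and is fixed before $g_t$ is drawn. Separating the conditional means of $n_t$ and applying Doob's inequality, the last term of $\eta$ has mean at most $3bR+12\sigma_gR/\sqrt k\le9\tau D$.
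\end{proof}

For the lower bounds, call a smooth $F:\R^n\to\R$ \emph{regular} if $A(y):=F(y)-\langle\nabla F(y),y\rangle$, $\nabla^2F$ and $\nabla^3F$ are bounded. For $U\in\R^{d\times n}$ with orthonormal columns and $R\ge1$, define
\[
\vartheta(x)=\sqrt{1+\|x\|^2/R^2},\qquad y(x)=U^\top x/\vartheta(x),\qquad F^U(x)=\vartheta(x)F(y(x)).
\]
Also put $V=U^\top(I-xx^\top/(R\vartheta)^2)$, so that $\|V\|\le1$, and $H^0(x)=\vartheta^{-1}V^\top\nabla^2F(y(x))V$.

\begin{lemma}[Perspective embedding]\label{l:emb}
If $F$ is regular, then as $R\to\infty$, uniformly in $x$, $d$ and $U$,
\[
\nabla F^U=U\nabla F(y)+o(1),\qquad\nabla^2F^U=H^0+o(1),\qquad\|\nabla^3F^U\|\le\sup\|\nabla^3F\|+o(1).
\]
\end{lemma}
\begin{proof}
We have $\vartheta\ge1$, $\|y\|\le R$ and $\|\nabla^k\vartheta\|\le CR^{-k}$ for $k=1,2,3$. The Jacobian of $y$ is $V/\vartheta$, where $V=U^\top-y\nabla\vartheta^\top$, and $\nabla A=-\nabla^2F\,y$. Differentiation gives
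\[
\nabla F^U=U\nabla F(y)+A(y)\nabla\vartheta,\qquad\nabla^2F^U=H^0+A(y)\nabla^2\vartheta.
\]
The derivatives of $1/\vartheta$, $V$ and $A(y)\nabla^2\vartheta$ are $O(1/R)$, with constants depending only on $F$. The one remaining term of $\nabla^3F^U$ has norm at most $\|\nabla^3F(y)\|$.
\end{proof}

We take $U$ uniformly random and independent of everything else, and identify its columns with the variables of $F$. A \emph{disclosure rule} announces further columns at each call, possibly with other data. The choice of columns and the other data depend only on the query, the earlier announcements, and randomness independent of $U$. A query or output $x$ is \emph{blind} if all coordinates of $y(x)$ that were undisclosed when $x$ was chosen lie in $(-1,1)$.

\begin{lemma}[Hidden columns]\label{l:hide}
Suppose that the answer to a blind query is a fixed function of the query and the announcements up to and including that call. Let the \emph{auxiliary run} use this function to answer all $N$ queries. If $d$ is large enough, then with probability at least $0.9$ its queries and output are all blind, and it coincides with the true run.
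\end{lemma}
\begin{proof}
The auxiliary run depends on $U$ only through the disclosed columns. Given its history, each undisclosed column is therefore uniform on a unit sphere in dimension at least $d-n$. As $\|x/\vartheta\|\le R$, the corresponding coordinate of $y(x)$ has second moment at most $R^2/(d-n)$. Some point fails to be blind with probability at most $(N+1)nR^2/(d-n)$. Otherwise the two runs agree by induction.
\end{proof}

Fix a smooth convex $\Phi$ with $\Phi(t)=\max\{t,0\}$ for $|t|\ge1$, and let $\psi=\Phi'\in[0,1]$. The function $\Phi(t)-t\psi(t)$ vanishes for $|t|\ge1$ and has derivative $-t\Phi''(t)$, so it is bounded and non-negative.

The first hard function joins $J$ convex chains similar to those of \cite{ass}. Its variables are $y_{ji}$ with $1\le j\le J$ and $1\le i\le2m$. Put
\[
a_0=12m,\qquad a_j=12\sum_{i=m+1}^{2m}\psi(y_{ji}/m-3),\qquad y_{j0}:=a_{j-1},
\]
\begin{equation}\label{eq:F1}
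F=\sum_{j=1}^J\Big[12m-a_{j-1}+\sum_{i=1}^{2m}\Phi(y_{j,i-1}-y_{ji}-3)\Big].
\end{equation}

\begin{lemma}[Chain of convex blocks]\label{l:chain}
The function \eqref{eq:F1} is regular, with $F\ge0$, $F(0)\le12mJ$, $\|\nabla^3F\|\le C$ and $\nabla^2F\succeq-Cm^{-2}I$. For large $d$, an algorithm making at most $mJ$ calls to $(\nabla F^U,H^0)$ has $\|\nabla F(y(\hat x))\|\ge1/\sqrt{2m}$ with probability at least $0.9$.
\end{lemma}
\begin{proof}
The bounds on the values are immediate. The first three derivatives of $a_j$, and hence of each term, have norm at most $C$. Each variable occurs in at most four terms, so $\nabla^2F$ and $\nabla^3F$ have norm at most $C$. Regularity follows because $\Phi(t-3)-t\psi(t-3)$, $a_j$ and $\langle\nabla a_j,y\rangle$ are bounded. As a function of independent arguments $(y,a)$, $F$ is convex, with $\partial F/\partial a_j\in[-1,0]$. The matrices $\nabla^2a_j$ are diagonal, have disjoint supports, and have entries $O(m^{-2})$. This gives the lower bound on $\nabla^2F$.

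Suppose that $a_J<12m$, and let $j$ be the first index with $a_j<12m$. Then $y_{j0}=12m$ and some $y_{ji}<4m$, so $y_{j,l-1}-y_{jl}\ge4$ for some $l$. In $\sum_{i\ge l}\partial F/\partial y_{ji}$, the terms of block $j$ telescope to $-1$, and the contribution through $a_j$ is non-positive. Hence $\|\nabla F\|\ge1/\sqrt{2m}$.

Disclose one variable per call in lexicographic order, except that $y_{j,m+1},\dots,y_{j,2m}$ are disclosed together. Near a blind query, $a_j=0$ for every previously incomplete block. A term $\Phi(y_{j,i-1}-y_{ji}-3)$ vanishes when both of its ends lie in $(-1,1)$. So $F$ locally depends only on the variables disclosed by the end of the call, and Lemma~\ref{l:hide} applies. After $mJ$ calls the last group is undisclosed, so a blind output has $a_J=0$.
\end{proof}

The second hard function builds each new descent direction from $m$ thin convex kinks, each hidden in one of $q$ positions. For integers $m,q\ge1$, put $\ell=\sqrt m$, $B=\ell q$ and $L=6mq$. Define
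\[
\pi(t)=\Phi(t+2)-\Phi(t-5),\qquad\theta(t)=\Phi(t+2)-t-2,\qquad p(y)=B(\pi(y/B)-2).
\]
The function $\pi$ is non-decreasing with values in $[0,7]$. The function $\theta$ is convex, non-negative and zero on $[-1,\infty)$. We have $\pi'-\theta'=1$ on $(-\infty,4]$, $|p|\le5B$, and $p(y)=y$ on $[-1,1]$. A kink is the function
\[
Q(t,p)=w(p)\,\Phi\Big(\frac{t-p}{w(p)}\Big),\qquad w(p)=1+\tfrac12\Phi(p-2)+\tfrac12\Phi(-p-2).
\]
Its width satisfies $w=1$ on $[-1,1]$ and $\max\{1,|p|/2\}\le w(p)\le1+|p|/2$.

Block $j\le J$ has variables $z_j,y_{j1},\dots,y_{jm}$ and independent uniform offsets $o_{ji}\in\{1,\dots,q\}$. Put $t_{ji}=z_j-qi-o_{ji}-11B$, $\alpha_0=1$, and
\begin{gather}
\nonumber\alpha_j=\frac1m\sum_{i=1}^m\psi(y_{ji}/B-3),\qquad W_j=\sum_{i=1}^m\big[Q(t_{ji},p(y_{ji}))-q\Phi(z_j/q-i-1)\big],\\
\nonumber G_j=\ell L\big[\theta(z_j/L)-\psi(4\alpha_{j-1}-2)\,\pi(z_j/L)\big],\\
\label{eq:F2}F=\sum_{j=1}^J\Big[60mB+G_j+W_j+B\sum_{i=1}^m\theta(y_{ji}/B)\Big].
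\end{gather}
In the embedding, $y(x)$ lists all variables, including the $z_j$. Let $j(x)$ be the largest $j$ with $z_j\ge1$, or $1$ if there is none. With a fresh coin $\zeta\sim\mathrm{Bernoulli}(\beta)$, the oracle
\begin{equation}\label{eq:g}
g(x)=\nabla F^U(x)+(\zeta/\beta-1)\nabla W_{j(x)}^U(x)
\end{equation}
is unbiased.

\begin{lemma}[Chain with hidden kinks]\label{l:kink}
The functions $W_j$ and \eqref{eq:F2} are regular, and
\[
F\ge0,\qquad F(0)\le60mBJ,\qquad\|\nabla W_j\|\le C\ell,\qquad\nabla^2F\succeq-Cq^{-1}I,\qquad\|\nabla^3F\|\le C.
\]
If $m=1$, then also $\|\nabla^2F\|\le C$. Suppose that an algorithm makes $N$ calls with gradients \eqref{eq:g}, and that either
\begin{enumerate}
\item[(a)] $H=H^0$ and $N(\beta+80/(mq))\le J/10$, or
\item[(b)] $H\equiv0$ and $N\beta\le J/10$.
\end{enumerate}
Then, for large $d$, $\|\nabla F(y(\hat x))\|\ge\ell/2$ with probability at least $0.8$.
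\end{lemma}
\begin{proof}
\emph{Values and gradients.} Since $|p|+w(p)\le9B$, we have $Q=0$ for $t\le-9B$ and $Q=t-p$ for $t\ge9B$. In the $i$-th summand of $W_j$, the subtracted hinge reaches slope one by $z_j=qi+2B$, before $Q$ becomes non-zero. So this summand is non-increasing in $z_j$. It vanishes for $z_j\le qi$ and equals $q-o_{ji}-11B-p(y_{ji})$ for $z_j\ge qi+21B$. Hence
\[
-16mB\le W_j\le0,\qquad-22\ell\le\partial W_j/\partial z_j\le0.
\]
Together with $G_j\ge-42mB$, this gives the bounds on the values of $F$.

A derivative of order $k\ge1$ of $w\Phi(a/w)$ in $(a,w)$ is $w^{1-k}$ times a bounded function of $a/w$. So all derivatives of $Q(t,p(y))$ of orders one to three are bounded by $C$. In particular $\|\nabla W_j\|\le C\ell$, and $\|\nabla^2W_j\|\le C$ if $m=1$. Apart from the terms with $\theta$, every summand of $F$ is bounded, and each of its first partial derivatives is bounded and vanishes outside a bounded range of the corresponding variable. Since $\theta-t\theta'$ is also bounded, $F$ and $W_j$ are regular.

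\emph{Curvature.} The function $w\Phi(a/w)$ is jointly convex and non-decreasing in $w$, and $w(p)$ is convex. So $Q$ is convex. Substituting $p(y_{ji})$ adds to the Hessian a diagonal matrix with entries $O(1/B)$. At most two of the subtracted hinges are curved at any $z_j$, so they contribute $O(1/q)$ to the second and third derivatives. Next, $\|\nabla\alpha_j\|\le C/L$, $\|\nabla^2\alpha_j\|\le C/L^2$ and $\|\nabla^3\alpha_j\|\le C/(mB^3)$, which gives $\|\nabla^2G_j\|\le C/B$ and $\|\nabla^3G_j\|\le C$. Different $G_j$ have disjoint variables, as do different $W_j$. This proves the claims about $\nabla^2F$.

For $\nabla^3F$, it remains to treat the kinks of one block along a unit direction $h$. Terms with at least two derivatives in $y_{ji}$ sum to at most $C\sum_ih_{ji}^2\le C$. The other terms have at least two derivatives in $t$. They are $O(w^{-2})$ and vanish unless $|t_{ji}|\le|p|+w\le3w$, so they are at most $C/(1+t_{ji}^2)$. The numbers $t_{j1},\dots,t_{jm}$ differ by non-zero integers, so these terms also sum to at most $C$.

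\emph{Large gradient.} Suppose that $\alpha_J<3/4$, and let $j$ be the first index with $\alpha_j<3/4$. Then $\psi(4\alpha_{j-1}-2)=1$. If $z_j\le4L$, then $\partial F/\partial z_j\le-\ell$. Otherwise $z_j>qm+21B$, so $\partial W_j/\partial y_{ji}=-\pi'(y_{ji}/B)$. More than $m/4$ indices have $y_{ji}<4B$. For each of them $\partial F/\partial y_{ji}\le-1$, because $G_{j+1}$, if present, is non-increasing in $y_{ji}$. In both cases $\|\nabla F\|\ge\ell/2$.

\emph{Disclosure.} At any time, blocks $1,\dots,j-1$ are complete, meaning that their columns and offsets are disclosed. In the current block $j$, the variable $z_j$ and at most $m/4$ pairs $(y_{ji},o_{ji})$ are disclosed. Initially $j=1$. Each call announces its coin $\zeta$.

In case (a), a query also \emph{probes} every pair $(i,o)$ with $|z_j-qi-o-11B|\le2$. There are at most five of them. We announce whether $o_{ji}=o$. If so, and $y_{ji}$ is undisclosed, we count a \emph{hit} and disclose it. In case (b) there are no probes. If $\zeta=1$, or if the block has had more than $m/4$ hits, we complete it and disclose $z_{j+1}$.

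Consider a blind query. Near it, $\alpha_{j'}\le1/4$ for $j'\ge j$, and $G_{j'}$ and all terms of $W_{j'}$ vanish for $j'>j$. Undisclosed variables contribute nothing to the $\alpha_{j'}$ or to the terms with $\theta$. So data still undisclosed after the call enter only through kinks of block $j$. If any such kink remains, then $\zeta=0$. If $z_j<1$, these kinks vanish near the query. Otherwise $j(x)=j$, and they cancel in \eqref{eq:g}. In case (a) they have $|t_{ji}|>2$ and $|y_{ji}|<1$, so they are locally affine and do not affect $H^0$. Thus Lemma~\ref{l:hide} applies.

\emph{Counting.} In the auxiliary run, an undisclosed offset is conditionally uniform on the values not yet excluded. While fewer than $q/2$ of its values are excluded, a probe hits with probability at most $2/q$. At most $10N/q$ offsets ever have $q/2$ or more values excluded. The expected number of hits is therefore at most $20N/q$. The expected number of completed blocks is at most $N\beta+80N/(mq)$ in case (a) and $N\beta$ in case (b). By Markov's inequality, block $J$ is incomplete with probability at least $0.9$, and then a blind output has $\alpha_J\le1/4$.
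\end{proof}

In the next three proofs we reach accuracy $C\eps$. Replacing $\eps$ by $\eps/C$ changes each bound only by a constant factor.

\begin{proof}[Proof of Theorem~\ref{th:up}(i) via proximal epochs]
Let $D=\eps^2/\rho$, $\tau=10^{-3}$, $J=\lceil\Delta/(\tau D)\rceil$ and $\bar x_0=x_0$. Obtain $\bar x_{j+1}$ by running Algorithm~\ref{alg:1} from $\bar x_j$ on the $\rho$-strongly convex function $f+\rho\|\cdot-\bar x_j\|^2$. Let $\mathcal G_j$ be the gap of $\bar x_j$ for that function. Lemma~\ref{l:epoch} gives $f(\bar x_{j+1})\le f(\bar x_j)-\min\{\mathcal G_j/2,D\}+\eta_j$, so
\[
\frac1J\sum_{j<J}\E\min\{\mathcal G_j/2,D\}\le13\tau D.
\]
A uniformly chosen $\bar x=\bar x_j$ thus has $\mathcal G_j\le2D$ with probability at least $0.98$. This stage costs $O((1+K\kappa)(1+\nu+\kappa^{-4/7}))$ calls.

We turn this small gap into a small gradient by recursive regularisation \cite{az}. If a gap is at most $2D'$, an epoch at level $D'$ reduces it to at most $1.4D'$ with probability at least $1-30\tau$. Hence two epochs, at levels $D'$ and $D'/\sqrt2$, halve the bound. Put $n=\lceil\Lambda\rceil$, $a=\eps/n$ and $\mu_i=2^i\rho$. We use $O(n)$ halvings with $\tau=c/n$, so that all succeed with probability at least $0.9$.

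Let $\phi_0=f+\rho\|\cdot-\bar x\|^2$. After $\lceil\log_2(4n^2)\rceil$ halvings we have $p_0$ with $\gap_{\phi_0}(p_0)\le a^2/(2\mu_0)$. For $0\le i<n$, let $\phi_{i+1}=\phi_i+\frac{\mu_i}2\|\cdot-p_i\|^2$. This function is $\mu_{i+1}$-strongly convex, and $\gap_{\phi_{i+1}}(p_i)\le\gap_{\phi_i}(p_i)$. One halving gives $p_{i+1}$ with $\gap_{\phi_{i+1}}(p_{i+1})\le a^2/(2\mu_{i+1})$. All these epochs have $\mu\ge\rho$, $D'\le D$ and $\mu D'\ge c\eps^2/n^2$. So the bias condition of Lemma~\ref{l:epoch} holds, and they cost $O(n^5(1+\nu+\kappa^{-4/7}))$ calls in total.

Let $z_i$ minimise $\phi_i$. By strong convexity, $\|z_0-\bar x\|\le2\eps/\rho$, and both $z_i$ and $z_{i+1}$ lie within $a/\mu_i$ of $p_i$. Hence $\|z_n-z_i\|\le4a/\mu_i$ and
\[
\|\nabla f(z_n)\|\le2\rho\|z_n-\bar x\|+\sum_{i<n}\mu_i\|z_n-p_i\|\le4\eps+8a+5na\le17\eps.
\]
Moreover, $\|z_n-p_n\|\le r_*:=\eps/\mu_n$ and $\mu_n\ge\sigma_H+\sqrt{M\eps}$. Let $\bar g$ be the mean of $\lceil1+\nu\rceil$ gradients at $p_n$. Output $\hat x=p_n+s$, where $s$ minimises $\|\bar g+H(p_n)s\|$ over $\|s\|\le r_*$. On this ball the linear model differs from $\nabla f(p_n+s)$ by at most a random variable $X$ with $\E X\le b+\eps+\sigma_Hr_*+Mr_*^2\le4\eps$. Therefore $\|\nabla f(\hat x)\|\le17\eps+2X\le97\eps$, except with probability $0.1$. The three failure probabilities sum to less than $1/3$.
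\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:up}(ii) via telescoping curvature]
Condition on the start of an epoch. Put
\begin{gather*}
w_t=v_t+H_ts_t,\qquad e_t=v_t-\nabla f(x_t),\qquad d_t=\nabla f(x_{t+1})-\nabla f(x_t),\\
\xi_t=\nabla^2f(x_t+u_ts_t)s_t-d_t,\qquad S=\sum_{t=1}^nr_t\in[nr/2,nr],\qquad W=\frac1S\sum_{t=1}^nr_t\E\|w_t\|.
\end{gather*}
All these expectations are finite. The $\xi_t$ are martingale differences with $\|\xi_t\|\le Mr^2$. We first show that
\begin{equation}\label{eq:var}
\sum_{t=1}^n\E\|\xi_t\|^2\le\eps W+52\eps^2.
\end{equation}
If $Mr\le\rho$, the sum is at most $nM^2r^4\le\eps^2$. So assume $\rho<Mr$, in which case $nM\rho r^3\le\eps^2$.

Let $\chi$ be the Huber function with $\chi(0)=0$ and $\nabla\chi(w)=w/\max\{\eps,\|w\|\}$. It is convex and $1/\eps$-smooth, with $0\le\chi(w)\le\|w\|$. By \eqref{eq:tr}, $s_t=-r_t\nabla\chi(w_t)$. Bounding $\chi(v_t)$ from below and $\chi(v_{t+1})$ from above by expansions at $w_t$, we get
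\begin{equation}\label{eq:hub}
\langle s_t,v_{t+1}-v_t\rangle\le r_t\Big(\chi(v_t)-\chi(v_{t+1})+\frac{\|v_{t+1}-w_t\|^2}{2\eps}\Big).
\end{equation}
Let $\Theta_t=\langle d_t,s_t\rangle+\rho\|s_t\|^2\ge0$. The left side of \eqref{eq:hub} has mean at least $\E\Theta_t-(\rho+\sigma_H)r_t^2$. Since $v_{t+1}-w_t=(H(x_t+u_ts_t)-H_t)s_t$, Lemma~\ref{l:self} at $u=0$ and $u=u_t$ gives
\[
\E\|v_{t+1}-w_t\|^2\le8\sigma_H^2r_t^2+32Mr_t\E\Theta_t.
\]
Using $32Mr^2\le\eps$, $\sigma_Hr\le\eps$ and $\sigma_H\le\rho$, we obtain
\[
\E\Theta_t\le2r_t\E[\chi(v_t)-\chi(v_{t+1})]+12\rho r_t^2.
\]
Multiply by $r_t$ and sum by parts over $t\ge2$. We have $r_2^2=4rr_1/n$ and $r_t^2-r_{t-1}^2\le4rr_{t-1}/n$. Also $\E\chi(v_t)\le\E\|w_{t-1}\|+2\sigma_Hr+Mr^2\le\E\|w_{t-1}\|+3\eps$. Therefore
\[
\sum_{t=2}^nr_t\E\Theta_t\le\frac{8r}n\sum_{t=2}^nr_{t-1}\E\chi(v_t)+12n\rho r^3\le8r^2(W+3\eps)+12n\rho r^3.
\]
Since $\|\xi_1\|\le\eps$, and $\|\xi_t\|^2\le4Mr_t\Theta_t$ by Lemma~\ref{l:self}, this proves \eqref{eq:var}.

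The error $e_t$ is the sum of $e_1$, the Hessian oracle errors applied to earlier steps, and $\sum_{i<t}\xi_i$. Hence
\[
\E\|e_t\|\le(b+\eps)+n\sigma_Hr+\sqrt{\eps W+52\eps^2}\le W/4+12\eps.
\]
By \eqref{eq:tr}, $\langle v_t,s_t\rangle+\frac12\langle H_ts_t,s_t\rangle\le-\frac12\|w_t\|\|s_t\|\le-\frac{r_t}2(\|w_t\|-\eps)$. Taylor's formula now gives
\begin{align*}
\E[f(x_{t+1})-f(x_t)]&\le r_t\big(-\tfrac12\E\|w_t\|+\E\|e_t\|+2\eps\big),\\
\E\|\nabla f(x_{t+1})\|&\le\E\|w_t\|+\E\|e_t\|+2\eps.
\end{align*}
So an epoch changes $f$ by at most $S(14\eps-W/4)$ in expectation. There are at least $\Delta/(S\eps)$ epochs, so the average of $\E W$ over the epochs is at most $60\eps$. It follows that $\E\|\nabla f(\hat x)\|\le\frac54\cdot60\eps+14\eps=89\eps$, and Markov's inequality applies. The number of calls is at most $3n+6\Delta/(r\eps)$, which gives the stated bound.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:up}(iii) via online-to-non-convex conversion]
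Let $h_t=g_t+P_t(s_t-z_t)/2$. For $\|u\|\le r$, first-order optimality of $z_{t+1}$ and $s_t$ gives
\begin{align*}
\langle g_t',z_{t+1}-u\rangle&\le\tfrac\lambda2(\|z_t-u\|^2-\|z_{t+1}-u\|^2-\|z_{t+1}-z_t\|^2),\\
\langle h_t,s_t-z_{t+1}\rangle&\le\tfrac\lambda2(\|z_{t+1}-z_t\|^2-\|s_t-z_{t+1}\|^2-\|s_t-z_t\|^2).
\end{align*}
Adding them and using Young's inequality,
\[
\langle g_t',s_t-u\rangle\le\frac\lambda2(\|z_t-u\|^2-\|z_{t+1}-u\|^2)+\frac{\|g_t'-h_t\|^2}{2\lambda}-\frac\lambda2\|s_t-z_t\|^2.
\]
Let $\xi_t,\xi_t'$ be the errors of $g_t,g_t'$. Since $\lambda=k^2\sqrt{M\eps}\ge\sigma_H+Mkr$, Lemma~\ref{l:lap} gives
\[
\|g_t'-h_t\|\le\tfrac\lambda2\|s_t-z_t\|+X_t,\qquad X_t:=\|\xi_t\|+\|\xi_t'\|+r|Z_t|,\qquad\E X_t^2\le9k\eps^2.
\]
The last two terms of the previous inequality therefore sum to at most $X_t^2/\lambda$. Over one window,
\[
\E\max_{\|u\|\le r}\sum_t\langle g_t',s_t-u\rangle\le2\lambda r^2+9kr\eps=11kr\eps.
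\]
The step $s_t$ is fixed before $g_t'$ is drawn. So replacing $g_t'$ by $\nabla f(w_t)$ adds at most $2krb+r\sigma_g\sqrt k\le3kr\eps$.

Let $G$ be the mean of $\nabla f(w_t)$ over the window. Since $f(x_{t+1})-f(x_t)\le\langle\nabla f(w_t),s_t\rangle+Mr^3/24$, the window changes $f$ by at most $kr(15\eps-\E\|G\|)$ in expectation. As $\Delta\le kr\eps\lceil K\rceil$, the average of $\E\|G\|$ over the windows is at most $16\eps$. In a Taylor expansion of $\nabla f$ at the mean of the $w_t$, the linear terms cancel, so the gradient there differs from $G$ by at most $M(kr)^2/2\le\eps$. Thus $\E\|\nabla f(\hat x)\|\le17\eps$ after $k+3k\lceil K\rceil$ calls, and Markov's inequality applies.

For the last claim of Theorem~\ref{th:up}, use (i) if $\kappa<1$ and $\kappa\nu<1$. Otherwise, use (iii) if $\delta\ge1$ or $\nu<1$; in both cases $\kappa\ge1$. In the remaining case $\delta<1$, $\nu\ge1$ and $\kappa\nu\ge1$, and we use (ii). Each time the bound is $O(\nu+K\Gamma)$.
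\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:low}]
Translate and rescale so that $x_0=0$ and $M=\eps=1$. Then $\Delta=K$, $\sigma_g^2=\nu$, $\sigma_H=\delta$ and $\rho=\kappa$. It suffices to obtain each term of $\nu+K\Gamma$ separately.

The chain instances have the form $f(x)=\lambda hF^U(x/h)$, with the oracles scaled accordingly. This multiplies values by $\lambda h$ and derivatives of order $k$ by $\lambda h^{1-k}$. After fixing the other parameters, we take $R$ so large that the $o(1)$ terms of Lemma~\ref{l:emb} cost at most a factor of two in each bound, and the scaled $H^0$ has error at most $\delta$. Then we take $d$ large. An algorithm that fails with probability $0.8$ on a random instance fails with at least that probability on some fixed instance.

\emph{The term $\nu$.} The functions $x^2/K\pm2x$ on $\R$ have gap $K$, the same Hessian, and no common $1$-stationary point. With Gaussian gradient noise of variance $\nu$, the two laws of an $N$-call transcript have Kullback--Leibler divergence $8N/\nu$. Success requires total variation at least $1/3$, so Pinsker's inequality gives $N^*\ge\nu/36$.

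\emph{The term $K\min\{1,\kappa\}^{3/7}$.} Use Lemma~\ref{l:chain} with
\[
m=\lceil\min\{1,\kappa\}^{-4/7}\rceil,\qquad\lambda=4\sqrt{2m},\qquad h=Cm^{1/4},\qquad J=\lfloor K/(12\lambda hm)\rfloor.
\]
Then $f$ has gap at most $K$, its Hessian is $1$-Lipschitz, and $\nabla^2f\succeq-m^{-7/4}I\succeq-\kappa I$. The hypothesis on $K$ gives $J\ge1$. After $mJ$ calls, $\|\nabla f(\hat x)\|\ge2$ with probability at least $0.9$. Hence $N^*\ge mJ\ge cKm^{-3/4}$, as required.

If $\nu<1$, the last two terms of \eqref{eq:gamma} are at most $\min\{1,\kappa\}$ and are already covered. For these two terms we therefore assume $\nu\ge1$. We use Lemma~\ref{l:kink} with
\[
\lambda=8/\ell,\qquad1/\beta=1+c\nu,\qquad J=\lfloor K/(480hmq)\rfloor.
\]
The gap is at most $K$. The gradient variance is at most $C\lambda^2\ell^2(1/\beta-1)\le\nu$. On the event in the lemma, $\|\nabla f(\hat x)\|\ge2$.

\emph{The term $K\nu\min\{1,\delta\}$.} Take $m=q=1$ and $h=C\max\{1,1/\delta\}$. The Hessian is $1$-Lipschitz and has norm at most $\delta\le\kappa$, so $H\equiv0$ is admissible. Case (b) gives $N^*\ge cJ\nu$, which is trivial if $J=0$. Together with $N^*\ge\nu/36$, this gives $N^*\ge c(J+1)\nu\ge cK\nu/h$.

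\emph{The last term of $K\Gamma$.} Take
\[
m=\big\lfloor\max\{1,\min\{\nu,(\kappa\nu)^{4/3}\}\}\big\rfloor,\qquad q=\lceil\nu/m\rceil,\qquad h=C\max\{m^{-1/4},\,1/(\kappa q\ell)\}.
\]
The Hessian is $1$-Lipschitz and bounded below by $-\kappa I$, and $\nu\le mq\le2\nu$. Case (a) gives $N^*\ge cJ\nu$. As before,
\[
N^*\ge c(J+1)\nu\ge cK/h\ge cK\min\{m^{1/4},\,\kappa\nu/\sqrt m\}.
\]
If $\kappa\nu\le1$, then $m=1$ and the minimum equals $\kappa\nu$. Otherwise $m^{3/4}\le\kappa\nu$, and the minimum equals $m^{1/4}\ge c\min\{\nu^{1/4},(\kappa\nu)^{1/3}\}$.

\emph{The term $K\sqrt\delta$.} We use \cite[Theorem~3.1]{zhang}. It concerns functions with gap at most $\Delta$, $L_1$-Lipschitz gradient and $M$-Lipschitz Hessian. If $\eps\le cL_1^2/M$ and $K\ge C$, it states that, in sufficiently high dimension, a randomised algorithm with exact values and gradients needs $c\Delta L_1^{1/2}M^{1/4}\eps^{-7/4}$ calls to find an $\eps$-stationary point of every such function with probability $2/3$. For $L_1=\sigma_H$, these functions are admissible with $H\equiv0$. This gives $N^*\ge cK\sqrt\delta$ when $\delta\ge C$. For smaller $\delta$, we have $\sqrt\delta\le C\min\{1,\kappa\}^{3/7}$, which is already covered.
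\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:pd}]
For $\kappa=\delta$, the quantity $\Gamma$ has the order of $\delta^{3/7}+\delta^{1/2}+\nu\min\{1,\delta\}$, and the hypothesis gives $\nu\le K\nu\min\{1,\delta\}$. So $\nu+K\Gamma$ has the order of the stated expression, and Theorem~\ref{th:up} gives the upper bound.

For the lower bound, apply Theorem~\ref{th:low} with $\sigma_H/4$ in place of both $\sigma_H$ and $\rho$. In every instance in its proof, the Hessian error is then surely at most $\sigma_H/4$, so $H\succeq-\frac12\sigma_HI$. The oracle $H+\frac34\sigma_HI$ carries the same information, is positive-definite, and has error at most $\sigma_H$.
\end{proof}

\end{document}
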